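# Optimal Regret for Non-Stationary Bandits with Gaussian Coupled Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Arms are *coupled* when their rewards drift but the correlation between them persists. The standard probabilistic model of this situation is the time-varying Gaussian process bandit, where a fraction $\varepsilon$ of the variance of the reward function is renewed in each round. The known lower bound on its regret per round has order $\varepsilon$, and the information-gain method behind the known upper bounds cannot go below $\varepsilon^{1/4}$. We determine the optimal rate up to logarithmic factors. For a Matérn-$\nu$ kernel on $[0,1]^d$ it is $\varepsilon^{1/2}$ if $\nu\le1$, $\varepsilon^{\nu/(4\nu-2)}$ if $1<\nu<2$ and $d\ge2$, and $\varepsilon^{1/3}$ if $\nu\ge2$. The last rate also holds for the RBF kernel. These exponents do not deteriorate with the dimension, and smoother reward functions are harder to track. Unmodified Thompson sampling attains all of them.

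## 1 Introduction

A bandit algorithm with many arms has to generalize from the arms it pulls to those it does not. When rewards drift, it also has to keep relearning. Loh et al. (2026) observed that the relation between arms often outlasts the rewards themselves, and they called such arms coupled. Their algorithm $C_3$ combines kernel regression, forgetting and Thompson sampling. They state a regret bound for stationary rewards and leave the non-stationary case open.

Consider a news service choosing among articles described by dense features. Interest in a topic may change greatly within a week, yet two similar articles rise and fall together. Only the difference between their rewards matters for choosing between them, and this difference changes much more slowly than either reward. Coupling should therefore reduce the cost of drift as well as the cost of having many arms.

We ask how large this reduction is, and whether Thompson sampling achieves it. We work in the model of Bogunovic et al. (2016), where the reward function is a Gaussian process that drifts at rate $\varepsilon$ while its covariance stays fixed. Regret is necessarily linear in time in this model. The quantity of interest is the regret per round as a function of $\varepsilon$. To our knowledge, its order has been unknown since the model was introduced.

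**Main Contributions** We prove a regret bound for Thompson sampling (Theorem 1) and matching lower bounds for all algorithms (Theorems 2 and 3). Together they give the optimal rate, up to logarithms, for the RBF kernel and for every Matérn kernel in every dimension $d\ge2$. They also settle $d=1$ except when $1<\nu<2$, where our bounds do not match. Without drift, Theorem 1 gives Bayesian regret $\tilde O(\sqrt T)$ for every Matérn smoothness and every dimension.

## 2 Related Works

### 2.1 Time-Varying Gaussian Process Bandits

Bogunovic et al. (2016) proved a per-round lower bound $\Omega(\varepsilon)$ for smooth kernels. Their upper bound is $\tilde O(\varepsilon^{1/6})$ for the RBF kernel, and for Matérn kernels their exponent tends to zero as $d$ grows. Bardou and Thiran (2025) study more general temporal kernels. Mandl and Kekkonen (2026) sharpen the regret bounds through a better estimate of the maximal information gain $I_T$, and give matching lower bounds on $I_T$.

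These upper bounds pass through $\sqrt{TI_T}$. Pulling one arm repeatedly already yields information of order $T\sqrt\varepsilon$, so this route cannot give less than $\varepsilon^{1/4}$ per round. All of our rates are below that barrier.

A separate literature treats worst-case reward functions under a variation budget; see Cai and Scarlett (2024). The rates there worsen with the dimension and improve with smoothness.

### 2.2 Other Drifting Bandits

Slivkins and Upfal (2008) study the steady-state regret of finitely many independent Brownian arms. Min and Russo (2023) bound the regret of Thompson sampling through the entropy rate of the optimal arm. Liu et al. (2023) show that Thompson sampling can perform badly when information expires quickly. Keskin and Zeevi (2017) obtain a cube-root dependence on quadratic variation in pricing with linear demand, which is a parametric precedent for our exponent $1/3$.

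### 2.3 Stationary Gaussian Process Bandits

Regret near $\sqrt T$ is known for smooth one-dimensional priors (Scarlett, 2018), for Brownian motion (Wang et al., 2022), and for GP-UCB with sufficiently smooth Matérn priors (Iwazaki, 2025). Like ours, these results exploit the small size of the near-optimal set.

We borrow the posterior-sampling symmetry of Russo and Van Roy (2014), the log-determinant identity of Srinivas et al. (2010), and the low-rank splitting of Vakili et al. (2021). Our treatment of near-ties follows the idea of the isolation lemma (Mulmuley et al., 1987). Perturbing a Gaussian field to study its near-maximizers is also a familiar idea in probability (Chatterjee, 2014).

## 3 Problem Formulation

### 3.1 Non-stationary Bandits with Coupled Arms

Arms are feature vectors in $\mathcal A=[0,1]^d$. Let
$$\kappa(x,y)=\int e^{i\omega\cdot(x-y)}f(\omega)\,d\omega$$
be a stationary kernel, where $f$ is a symmetric probability density. Let $g_1,g_2,\dots$ be independent draws from $\mathrm{GP}(0,\kappa)$. For a drift rate $\varepsilon\in[0,1]$ and $\lambda=\sqrt{1-\varepsilon}$, the mean rewards are
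$$\mu_1=g_1,\qquad \mu_{t+1}=\lambda\mu_t+\sqrt\varepsilon\,g_{t+1}.$$
In round $t$ the agent pulls $x_t$ and observes $r_t=\mu_t(x_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. The agent knows $\kappa$, $\varepsilon$ and $\sigma$.

Every $\mu_t$ has law $\mathrm{GP}(0,\kappa)$, so the correlation between arms never changes. We define the *coupling distance*
$$\varrho(x,y)=\big(\mathbb E(\mu_t(x)-\mu_t(y))^2\big)^{1/2}=\sqrt{2-2\kappa(x,y)}.$$
Loh et al. measure coupling by the time-averaged Jensen–Shannon divergence between the reward distributions of two arms. For $\varepsilon>0$, the long-run value of that average lies between constant multiples of $\varrho^2$.

### 3.2 The Order of a Coupling

We say that $\kappa$ has *order* $\beta\in(0,2]$ if, for some $c,C>0$,

1. $\int_{|\omega|>R}f(\omega)\,d\omega\le CR^{-2\beta}$ for all $R\ge1$, and
2. when $\beta<2$, also $f(\omega)\ge c(1+|\omega|)^{-2\beta-d}$ for all $\omega$.

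The Matérn-$\nu$ kernel has order $\min\{\nu,2\}$, and the RBF kernel has order 2. We write
$$\alpha=\min\{\beta,1\},\qquad \gamma=\frac{\beta}{4\beta-2\alpha}.$$

### 3.3 Objective

Let $x_t^*$ maximize $\mu_t$, with ties broken lexicographically here and below. The gap of an arm is $\Delta_t(x)=\mu_t(x_t^*)-\mu_t(x)$. The goal is to minimize the expectation of the cumulative regret
$$R_T=\sum_{t=1}^T\Delta_t(x_t).$$
The expectation is over the reward functions, the noise and the agent's randomization. Constants $c,C,\varepsilon_0$ may depend on $\kappa$, $d$ and $\sigma$ only.

## 4 Methodology

### 4.1 Inference

The posterior of $\mu_t$ is Gaussian, with a mean $\hat\mu_t$ and a covariance $\kappa_t$ that follow the Kalman recursion. The algorithm draws one function from this posterior and pulls its maximizer. It needs no window length or exploration parameter.

> **Algorithm 1: Thompson sampling with coupled arms**
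>
> Set $\hat\mu_1=0$ and $\kappa_1=\kappa$. For $t=1,2,\dots$:
>
> 1. Draw $\tilde\mu_t\sim\mathrm{GP}(\hat\mu_t,\kappa_t)$.
> 2. Pull $x_t=\arg\max_x\tilde\mu_t(x)$ and observe $r_t$.
> 3. With $k_t(x)=\kappa_t(x,x_t)/(\kappa_t(x_t,x_t)+\sigma^2)$, update
> $$\hat\mu_{t+1}(x)=\lambda\big[\hat\mu_t(x)+k_t(x)(r_t-\hat\mu_t(x_t))\big],$$
> $$\kappa_{t+1}(x,y)=\lambda^2\big[\kappa_t(x,y)-k_t(x)\kappa_t(x_t,y)\big]+\varepsilon\kappa(x,y).$$

### 4.2 Regret Bound

**Theorem 1.** *Let $\kappa$ have order $\beta\in(0,2]$. For all $d,T\ge1$ and $\varepsilon\in[0,1]$, Algorithm 1 satisfies*
$$\mathbb E R_T\le C\big(\sqrt T+T\varepsilon^{\gamma}\big)\log^C\!\big(e+\min\{T,1/\varepsilon\}\big).$$

The proof is in Appendix A.2.

**Origin of the Exponent** A heuristic calculation explains $\gamma$. Arms at distance $\delta$ from the best arm have gaps of about $\delta^\beta$, and telling them apart takes $\delta^{-2\beta}$ pulls. Because they are coupled, their differences drift by only $\delta^\alpha\sqrt{\varepsilon t}$ in $t$ rounds. What was learned about them therefore expires after $\delta^{2\beta-2\alpha}/\varepsilon$ rounds. The two times agree when $\delta^\beta=\varepsilon^\gamma$.

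**Proof Outline** We charge regret to rounds in which two consecutive pulls are both near-optimal but their *difference* is still uncertain. This removes the drift that the two arms share, which is responsible for the $\varepsilon^{1/4}$ barrier. A determinant bound limits the number of such rounds in any small region. It remains to count the regions that become near-optimal as time passes. We add a function of small norm that turns a near-optimal region into the optimal one. The addition barely changes probabilities, and only one region can be optimal.

## 5 Lower Bounds

The first bound holds for every coupling. Let $M=\mathbb E\max_x\mu_1(x)$, which is positive for the kernels above.

**Theorem 2.** *For every unit-variance kernel with continuous sample paths, every algorithm and every $T$,*
$$\mathbb E R_T\ge\tfrac14 M\min\{1,\sigma\sqrt\varepsilon\}\,T.$$

Differentiable reward functions force a larger regret.

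**Theorem 3.** *Let $\kappa$ have order $\beta\in(1,2]$, let $0<\varepsilon\le\varepsilon_0$, and let $T\ge1/\varepsilon$. If $\beta=2$ or $d\ge2$, every algorithm satisfies*
$$\mathbb E R_T\ge c\,T\varepsilon^{\gamma}\big/\log^C(1/\varepsilon).$$
*If $\beta<2$ and $d=1$, the same bound holds with $\beta/(3\beta-1)$ in place of $\gamma$.*

The proofs are in Appendices A.3 and A.4. Table 1 combines the three theorems.

**Table 1:** Optimal regret per round for $T\ge1/\varepsilon$, up to powers of $\log(1/\varepsilon)$.

| Kernel | Dimension | Optimal rate |
|---|---|---|
| Matérn, $\nu\le1$ | $d\ge1$ | $\varepsilon^{1/2}$ |
| Matérn, $1<\nu<2$ | $d\ge2$ | $\varepsilon^{\nu/(4\nu-2)}$, which is $\varepsilon^{3/8}$ at $\nu=3/2$ |
| Matérn, $\nu\ge2$, and RBF | $d\ge1$ | $\varepsilon^{1/3}$ |
| Matérn, $1<\nu<2$ | $d=1$ | between $\varepsilon^{\nu/(3\nu-1)}$ and $\varepsilon^{\nu/(4\nu-2)}$ |

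## 6 Discussions

**Why Smoothness Hurts** The maximizer of a rough function sits on a sharp peak, and a small tilt seldom dislodges it. The maximizer of a smooth function slides under every tilt. Following it requires measuring a slope, and arms near the top say little about the slope. The agent must keep paying for pulls farther away.

**Sampling Arms Jointly** Our proof uses the fact that Algorithm 1 draws a single function. Uncertainty shared by two coupled arms then cancels when they are compared. Independent draws for each arm, as in $C_3$, lack this cancellation. This suggests that coupling should enter the sampling step as well as the estimate.

**Limitations** We assume a known kernel, Gaussian noise, a fixed arm set without contexts, and exact maximization of the sampled function. The theorems therefore do not analyze $C_3$ itself. The constants and the powers of the logarithm depend on $d$ and $\beta$, so the comparison between kernels concerns the limit of slow drift.

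## 7 Conclusion and Future Works

In the time-varying Gaussian process model, the cost of drift is governed by the local order of the coupling. Thompson sampling is optimal up to logarithms in all cases that we settle. The remaining case is $d=1$ with $1<\beta<2$, where the best arm revisits earlier locations much more often and a different exponent is possible. Changing sets of valid arms and a learned kernel are natural next steps.

## Broader Impact Statement

This work is theoretical and uses no data. We foresee no direct harm from it.

## A Appendix

### A.1 Notation and Gaussian Estimates

Let $n=\min\{T,\lfloor1/\varepsilon\rfloor\}$, with $n=T$ if $\varepsilon=0$. Then $\varepsilon n\le1$. We assume $n\ge3$, since otherwise Theorem 1 follows from $\mathbb ER_T\le2MT$. Put $L=C_0\log n$, where $C_0$ is sufficiently large compared with the other constants. We write $A\lesssim B$ for $A\le L^CB$.

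Let $B(z,v)$ be the closed Euclidean ball, intersected with $\mathcal A$. The letter $g$ denotes a field with law $\mathrm{GP}(0,\kappa)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathcal A$, with norm $\|\cdot\|$. We use two standard facts.

- If $h\in\mathcal H$ has norm 1, then $|h|\le1$ and $|h(x)-h(y)|\le\varrho(x,y)$. Moreover $g=g^\perp+\xi h$, where $\xi\sim N(0,1)$ is independent of $g^\perp$.
- Given the history $\mathcal F_t=\sigma(x_i,r_i:i<t)$, the posterior is Gaussian. Its covariance is the one obtained by treating $x_1,\dots,x_{t-1}$ as fixed in advance.

**Lemma 1.** *Let $0<v\le1$ and $|x-y|\le v$.*

*(a) $\varrho(x,y)^2\le Cv^{2\alpha}\log(e/v)$.*

*(b) For each ball of radius $v$, there is a linear space of random variables of dimension at most $d+1$ that approximates every $g(x)$ in the ball with mean squared error at most $Cv^{2\beta}\log(e/v)$.*

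*(c) If $\beta>1$, then $g$ is continuously differentiable, $\nabla g(x)$ has a nonsingular covariance $\Lambda$, and $\mathbb E|\nabla g(x)-\nabla g(y)|^2\le Cv^{2\beta-2}\log(e/v)$. Also, $\varrho$ is within constant factors of Euclidean distance on $\mathcal A$.*

*(d) If $\beta<2$ and $\chi$ is a fixed smooth function with compact support, then $\|\chi((\cdot-z)/u)\|\le Cu^{-\beta}$ for $0<u\le\sqrt d$.*

*Proof.* Summing the spectral tail bound over dyadic shells gives
$$\int\min\{1,v|\omega|\}^qf(\omega)\,d\omega\le Cv^{\min\{q,2\beta\}}\log(e/v),\qquad q\in\{2,4\}.$$
The case $q=2$ gives (a). For (b), use the spectral representation of $g$ about the centre $z$. Replace $e^{i\omega\cdot(x-z)}$ by $1+i\omega\cdot(x-z)\mathbf 1\{|\omega|\le1/v\}$. The error is at most $2\min\{1,v|\omega|\}^2$, so the case $q=4$ applies.

For (c), the same summation bounds $\int|\omega|^2\min\{1,v|\omega|\}^2f$, and Kolmogorov's criterion gives a continuous gradient. Since $f$ is a density, $\Lambda=\int\omega\omega^\top f$ is nonsingular and $\varrho(x,y)>0$ for $x\ne y$. The comparison of distances follows by compactness.

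For (d), use $\|h\|^2\le C\int|\hat h|^2/f$, the lower bound on $f$, and a change of variables. ∎

**Lemma 2.** *Let $G$ be a centred continuous Gaussian field on $\mathcal A$ whose increments have standard deviation $d_G(x,y)\le C|x-y|^c$. With probability at least $1-n^{-3}$,*
$$|G(x)-G(y)|\le L\big(d_G(x,y)+1/n\big)\quad\text{for all }x,y.\tag{1}$$

*Proof.* Take a grid of mesh $n^{-C'}$ with $C'$ large. Rounding a point to the grid moves it by at most $1/n$ in $d_G$. By Dudley's bound and Markov's inequality, rounding changes $G$ by at most $1/n$ everywhere, except with probability $n^{-4}$. A union bound gives $|G(x)-G(y)|\le(L/3)d_G(x,y)$ for all grid pairs, except with probability $n^{-4}$. These estimates imply (1). ∎

**Lemma 3.** *If $\|h\|\le1/L$, then every measurable set $\mathcal G$ of functions satisfies*
$$\Pr(g+h\in\mathcal G)\le e\Pr(g\in\mathcal G)+e^{-L^2/8}.$$

*Proof.* By the Cameron–Martin formula, the log-density of the shifted law with respect to the original one has distribution $N(\|h\|^2/2,\|h\|^2)$ under the shifted law. It exceeds 1 with probability at most $e^{-L^2/8}$. Elsewhere the density is at most $e$. ∎

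**Lemma 4.** *Let $\beta=2$, and let $x^*$ and $\Delta$ be the maximizer and gap function of $g$. For every $u>0$,*
$$\Pr\big(\exists x:\ |x-x^*|^2>u\Delta(x)\big)\le C/u.$$

*Proof.* The secants $(\kappa(x,\cdot)-\kappa(y,\cdot))/|x-y|$ have norm at least $c$. They lie in the closed convex hull of the unit directional derivatives of $z\mapsto\kappa(z,\cdot)$, which is compact in $\mathcal H$. Some finite-rank orthogonal projection therefore preserves at least half of each norm. Hence there are finitely many unit vectors $h_j$ with $\max_j|h_j(x)-h_j(y)|\ge c|x-y|$. It suffices to prove the claim with $|h(x)-h(x^*)|$ in place of $|x-x^*|$, for one unit vector $h$.

Write $g=g^\perp+\xi h$ and fix $g^\perp$. The function $\Phi(v)=\max(g^\perp+vh)$ is convex and 1-Lipschitz. Its second derivative is thus a measure of mass at most 2, and $h(x^*)$ is a subgradient at $\xi$.

Suppose $b=h(x)-h(x^*)$ satisfies $b^2>u\Delta(x)$. For $v=2b/u$,
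$$|v|\,\Phi''\big([\xi-|v|,\xi+|v|]\big)\ge\Phi(\xi+v)-\Phi(\xi)-vh(x^*)\ge vb-\Delta(x)>uv^2/4.$$
The maximal function of $\Phi''$ then exceeds $u/8$ at $\xi$. By the Hardy–Littlewood weak-type inequality, the set of such $\xi$ has Lebesgue measure at most $C/u$. The density of $\xi$ is bounded, which proves the claim. ∎

### A.2 Proof of Theorem 1

Let $s_t(x,y)$ be the standard deviation of $\mu_t(x)-\mu_t(y)$ given $\mathcal F_t$. It is a pseudometric bounded by $\varrho\le2$. Put
$$w_0=L\big(n^{-1/2}+\varepsilon^\gamma\big).$$
A *level* is a number $w=2^jw_0<2$ with $j\ge0$. At level $w$, write $\Gamma=20Lw$. Call round $t$ a *$w$-witness* if
$$s_t(x_t,x_{t+1})>w,\qquad \Delta_t(x_t)\le\Gamma,\qquad\Delta_t(x_{t+1})\le\Gamma.$$
We let the process continue after round $T$. Let $N_w$ count the $w$-witnesses among the first $T$ rounds.

#### Step 1: Charging regret to witnesses

**Lemma 5.** $\mathbb ER_T\lesssim Tw_0+\sum_w w\,\mathbb EN_w$.

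*Proof.* Write $X=x_t$, $Y=x_{t+1}$, $Z=x_{t+1}^*$, $S_Y=s_t(X,Y)$ and $S_Z=s_t(X,Z)$. Given $\mathcal F_{t+1}$, the arms $Y$ and $Z$ are independent and identically distributed. Therefore
$$\mathbb ES_Z\le\mathbb E\max\{S_Y,S_Z\}\le2\,\mathbb E\big[S_Y\mathbf 1\{S_Z\le S_Y\}\big].\tag{2}$$

Apply Lemma 2 conditionally to $\mu_i-\hat\mu_i$ and $\tilde\mu_i-\hat\mu_i$ for $i=t,t+1$. Apply it also to the field $G\sim\mathrm{GP}(0,\kappa)$ with $\mu_{t+1}-\mu_t=\sqrt{2-2\lambda}\,G$. All five bounds hold on an event $E_t$ of probability at least $1-5n^{-3}$. On $E_t$ we have $|\Delta_{t+1}-\Delta_t|\le4Ln^{-1/2}$ everywhere.

Since $\tilde\mu_t(X)\ge\tilde\mu_t(Z)$, on $E_t$ we have $\mu_t(Z)-\mu_t(X)\le2L(S_Z+1/n)$. Hence
$$\Delta_t(X)\le2LS_Z+6Ln^{-1/2}.\tag{3}$$
Likewise $\Delta_{t+1}(Y)\le2L(s_{t+1}(Y,Z)+1/n)$. As $s_{t+1}\le s_t+2\sqrt\varepsilon$,
$$\Delta_t(Y)\le2L(S_Y+S_Z)+10Ln^{-1/2}.$$
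Thus on $E_t$, if $S_Z\le S_Y\in(w,2w]$, round $t$ is a $w$-witness. By (2),
$$\mathbb ES_Z\le2w_0+20n^{-3}+4\sum_ww\Pr(t\text{ is a $w$-witness}).$$
By Cauchy–Schwarz, the expected regret outside $E_t$ is at most $Cn^{-3/2}$. Take expectations in (3) and sum over $t$. ∎

There are $O(\log n)$ levels, and $Tn^{-1/2}\le\sqrt T+T\sqrt{2\varepsilon}$. Since $\gamma\le1/2$, Theorem 1 follows once we prove, for each level,
$$w\,\mathbb EN_w\lesssim Tw_0.\tag{4}$$

#### Step 2: Counting witnesses in a block

Fix $w$. For a coupling radius $a>0$, let
$$\tau(a)=\min\Big\{n,\ 1+\Big\lfloor\frac{w^2}{L^2\varepsilon a^2}\Big\rfloor\Big\},\qquad\text{so that}\qquad\frac1{\tau(a)}\lesssim\frac1n+\frac{\varepsilon a^2}{w^2}.\tag{5}$$
For $\varepsilon=0$ this means $\tau(a)=n$. Cover the horizon by at most $2T/\tau(a)$ consecutive *blocks* of length $\tau(a)$.

**Lemma 6.** *Consider any sequence of pulls, any block, and any union $U$ of $N$ balls of radius at most $(L^5w)^{1/\beta}$. The number of rounds $t$ in the block with*
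$$s_t(x_t,x_{t+1})>w,\qquad\varrho(x_t,x_{t+1})\le a,\qquad x_t,x_{t+1}\in U$$
*is $\lesssim N/w^2$.*

*Proof.* The statement involves only the pulls, so we treat them as fixed. Keep a set $J$ containing at least half of these rounds, all of the same parity. For $t\in J$, the observation $r_t-r_{t+1}$ equals
$$V_t=\mu_t(x_t)-\mu_{t+1}(x_{t+1})$$
plus independent noise of variance $2\sigma^2$.

The earlier such observations are functions of $r_1,\dots,r_{t-1}$. Given them, $V_t$ therefore has standard deviation at least $w-\sqrt{2\varepsilon}\ge w/2$. If $K$ is the covariance matrix of $(V_t)_{t\in J}$, successive conditioning gives
$$\log\det(I+K/2\sigma^2)\ge|J|\log(1+w^2/8\sigma^2)\ge c|J|w^2.\tag{6}$$

Let $t_0$ be the first round of the block. Cover $U$ by $\lesssim N$ balls of radius $(w/L^3)^{1/\beta}$. By Lemma 1(b), a space of dimension $D\lesssim N$ approximates every $\mu_{t_0}(x)$ with $x\in U$ to root mean square error $w/L$. The distance from $V_t$ to this space is at most
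$$2w/L+a\sqrt{2\varepsilon(\tau(a)-1)}+\sqrt{2\varepsilon}\le5w/L.$$
The middle term is the drift of the difference $\mu_t(x_t)-\mu_t(x_{t+1})$ since $t_0$.

Orthogonal projection now gives $K=K_1+K_2$ with both parts positive semidefinite, $\operatorname{rank}K_1\le D$, $\operatorname{tr}K_1\le4n$ and $\operatorname{tr}K_2\le25|J|w^2/L^2$. Hence
$$\log\det(I+K/2\sigma^2)\le D\log(1+2n/\sigma^2)+\frac{25|J|w^2}{2\sigma^2L^2}.$$
The last term is at most half of the right side of (6). The claim follows. ∎

We next describe the arms that can be near-optimal during a block in terms of the single field $g=\mu_{t_0}$. For $t=t_0+j$, we can write
$$g=\lambda^j\mu_t+\sqrt{1-\lambda^{2j}}\,G_t,\qquad G_t\sim\mathrm{GP}(0,\kappa),$$
where $1-\lambda^{2j}\le\varepsilon j$. Call the block *calm* if every $G_t$ in it satisfies (1). In a calm block, any arm $x$ with $\Delta_t(x)\le\Gamma$ at some time $t$ satisfies
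$$g(y)-g(x)\le\Gamma+\frac wa\big(\varrho(x,y)+1/n\big)\quad\text{for all }y.\tag{7}$$
A block fails to be calm with probability at most $n^{-2}$. For each choice of $a$, such blocks contain at most $2Tn^{-2}$ rounds in expectation. This is negligible in (4), and we omit it below.

#### Step 3: Order $\beta=2$

Take $a=w^{3/2}/w_0\ge\sqrt w$. In a witness round with $\varrho(x_t,x_{t+1})>a$, some arm with gap at most $\Gamma$ is at distance at least $ca$ from $x_t^*$. By Lemma 4, this has probability $\lesssim w/a^2=w_0^2/w^2$. These rounds therefore satisfy (4).

For the other witnesses, take a maximal $\sqrt w$-separated net in the metric $\varrho$. Call a net point $z$ *active* if some $x$ with $\varrho(x,z)\le\sqrt w$ satisfies (7). Let
$$h=\frac{\kappa(z,\cdot)}L=\frac{1-\varrho(z,\cdot)^2/2}{L},$$
which has norm $1/L$. If $z$ is active and $\varrho(y,z)=v\ge20L\sqrt w$, then
$$(g+h)(y)-(g+h)(x)\le2\Gamma+\sqrt w\,(v+\sqrt w)-\frac{v^2-w}{2L}<0.$$
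So the maximizer of $g+h$ is within $20L\sqrt w$ of $z$.

By Lemma 1(c), any arm is this close to at most $(CL)^d$ net points, and the net has at most $Cn^d$ points. Summing Lemma 3 over the net shows that the expected number of active points is $\lesssim1$.

Apply Lemma 6 to the balls around the active points. By (5), these witnesses contribute to $w\,\mathbb EN_w$ at most
$$\lesssim\frac{T}{\tau(a)\,w}\lesssim T\Big(\frac1{nw}+\frac{\varepsilon}{w_0^2}\Big)\le2Tw_0.$$
The last inequality uses $w_0\ge n^{-1/2}$ and $w_0\ge\varepsilon^{1/3}$. This proves (4) for $\beta=2$.

#### Step 4: Order $\beta<2$

Put $\delta=(L^4w)^{1/\beta}$. If $\delta>1$, then $w>L^{-4}$, and Lemma 6 applies with $a=2$, $N=1$ and $U=\mathcal A$. It gives $N_w\lesssim T/n$, which suffices. Assume from now on that $\delta\le1$.

Take a maximal $\delta$-separated Euclidean net, and assign each arm to a nearest net point. The *scale* of an ordered pair $(z,z')$ of net points is the least $u\in\{32\delta,64\delta,\dots\}$ with $|z-z'|\le u$. Each witness receives the pair assigned to $(x_t,x_{t+1})$. There are $O(\log n)$ scales, so we may fix one scale $u$.

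Use blocks with $a=Lu^\alpha$. By Lemma 1(a), $|x-y|\le2^{i+2}u$ implies $\varrho(x,y)\le2^{i\alpha}a$ for every integer $i\ge0$. Also $a\ge1/n$.

Suppose a calm block contains a witness with pair $(z,z')$. By (7), there are $x\in B(z,\delta)$ and $x'\in B(z',\delta)$ such that
$$g(y)\le\min\{g(x),g(x')\}+2\Gamma\,2^{i\alpha}\quad\text{for all }i\ge0\text{ and }y\in B(z,2^{i+1}u).\tag{8}$$
Let $\mathcal E_{z,z'}$ be the set of functions $g$ for which such $x,x'$ exist.

**Lemma 7.** *Summing over the pairs of scale $u$,* $\ \sum\Pr(g\in\mathcal E_{z,z'})\lesssim wu^{-\beta}$.

*Proof.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 for $|y|\le1$ and 0 for $|y|\ge2$. Write $\psi_{z,v}=\psi((\cdot-z)/v)$.

*Suppressing distant arms.* Let
$$h_0=8\Gamma\sum_{i\ge0:\ 2^{i+2}u<\sqrt d}2^{i\alpha}\,\psi_{z,2^{i+1}u}.$$
This function takes its maximum value throughout $B(z,2u)$, which contains $x$ and $x'$.

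Let $g\in\mathcal E_{z,z'}$. On $B(z,4u)$, (8) shows that $g$ exceeds $\min\{g(x),g(x')\}$ by at most $4\Gamma$. For $2^{i+2}u<|y-z|\le2^{i+3}u$, the excess is at most $8\Gamma2^{i\alpha}$, and $h_0(y)$ is below its maximum by at least that amount. So both $x$ and $x'$ have gap at most $4\Gamma$ for $g+h_0$.

By Lemma 1(d) and $\alpha\le\beta$, we have $\|h_0\|\le C\Gamma\delta^{-\beta}\log(e/\delta)$. Since $\Gamma\delta^{-\beta}=20L^{-3}$, both shifts $h$ used below have norm at most $1/L$. The number of pairs is at most $Cn^{2d/\beta}$. All error terms of size $Ce^{-L^2/8}$ therefore sum to at most $n^{-3}\lesssim wu^{-\beta}$.

*The smallest scale.* If $u=32\delta$, take $h=h_0+5\Gamma\psi_{z,\delta}$. For $g\in\mathcal E_{z,z'}$, the maximizer of $g+h$ lies in $B(z,2\delta)$. Any arm lies in this ball for at most $C$ pairs of this scale. By Lemma 3, the sum is at most $C\lesssim wu^{-\beta}$.

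*Larger scales.* Now $u\ge64\delta$ and $|z-z'|>u/2$. Take
$$h=h_0+10\Gamma\psi_{z,\delta}+5\Gamma\psi_{z',\delta}.$$
Let $\mathcal G_{z,z'}$ consist of the functions with both of the following properties:

- all maximizers over $\mathcal A$ lie in $B(z,2\delta)$;
- all maximizers over $\{y\in\mathcal A:|y-z|\ge u/4\}$ lie in $B(z',2\delta)$.

Each function belongs to at most $C$ of these sets. Moreover, $g\in\mathcal E_{z,z'}$ implies $g+h\in\mathcal G_{z,z'}$. To see this, let $F=\max(g+h_0)$. Then $g+h$ is at least $F+6\Gamma$ at $x$, and at most $F+5\Gamma$ outside $B(z,2\delta)$. It is at least $F+\Gamma$ at $x'$, and at most $F$ outside $B(z,2\delta)\cup B(z',2\delta)$.

It remains to use the near-tie between $x$ and $x'$. Let $\phi=\psi_{z,u/8}$. Adding a nonnegative multiple of $\phi$ preserves $\mathcal G_{z,z'}$. Write $g=g^\perp+\xi\phi/\|\phi\|$ and fix $g^\perp$. The quantity
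$$\max_{B(z,\delta)}g-\max_{B(z',\delta)}g$$
is affine in $\xi$ with slope $1/\|\phi\|$. By (8), it lies in $[-2\Gamma,2\Gamma]$ on $\mathcal E_{z,z'}$.

The values of $\xi$ for which $g\in\mathcal E_{z,z'}$, if there are any, thus lie in $[\xi_0,\xi_0+\ell]$. Here $\xi_0$ is their infimum and $\ell=4\Gamma\|\phi\|\le C\Gamma u^{-\beta}\le1/L$. Every $\xi>\xi_0$ gives $g+h\in\mathcal G_{z,z'}$.

At any $v\le L$, the standard normal density is at most $2L\Pr(\xi>v)$. Consequently
$$\Pr(\xi_0\le\xi\le\xi_0+\ell)\le2L\ell\Pr(\xi>\xi_0)+e^{-L^2/2}.$$
Averaging over $g^\perp$ and applying Lemma 3 gives
$$\Pr(g\in\mathcal E_{z,z'})\le CL\Gamma u^{-\beta}\Pr(g\in\mathcal G_{z,z'})+Ce^{-L^2/8}.$$
Summing over pairs proves the lemma. ∎

By Lemma 6 with $N=2$, each pair receives $\lesssim\min\{\tau(a),w^{-2}\}$ witnesses per block. By Lemma 7 and (5), scale $u$ contributes to $w\,\mathbb EN_w/T$ at most
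$$\lesssim u^{-\beta}\min\Big\{w^2,\ \frac1n+\frac{\varepsilon u^{2\alpha}}{w^2}\Big\}\le\frac{u^{-\beta}}n+\sqrt\varepsilon\,u^{\alpha-\beta}\le\frac1{nw_0}+\sqrt\varepsilon\,w_0^{\alpha/\beta-1}\le2w_0.$$
Here we used $u^\beta\ge w_0$, $\alpha\le\beta$ and $\gamma(2-\alpha/\beta)=1/2$. This proves (4) and Theorem 1. ∎

### A.3 Proof of Theorem 2

After round $t$, reveal the whole function $O_t=\mu_t+\sigma g'_t$, where the $g'_t$ are independent copies of $\mathrm{GP}(0,\kappa)$. Since $\kappa(x,x)=1$, the value $O_t(x_t)$ simulates the bandit reward. A lower bound for this feedback therefore applies to the original problem.

All covariances are now scalar multiples of $\kappa$, so the scalar Kalman filter applies. The posterior mean $m_t$ has law $\mathrm{GP}(0,(1-p_t)\kappa)$. The residual $\mu_t-m_t$ has law $\mathrm{GP}(0,p_t\kappa)$ and is independent of $O_1,\dots,O_{t-1}$. The variances satisfy
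$$p_1=1,\qquad p_{t+1}=(1-\varepsilon)\frac{p_t\sigma^2}{p_t+\sigma^2}+\varepsilon.$$
This map is increasing. At $p=\frac12\min\{1,\sigma\sqrt\varepsilon\}$, its value exceeds $p$ by at least $\varepsilon/2-p^2/\sigma^2\ge0$. Hence $p_t\ge p$ for all $t$.

Every algorithm has $\mathbb E\mu_t(x_t)=\mathbb Em_t(x_t)\le\sqrt{1-p}\,M$. Its expected regret in each round is therefore at least $(1-\sqrt{1-p})M\ge pM/2$. ∎

### A.4 Proof of Theorem 3

Here $n=\lfloor1/\varepsilon\rfloor$. By conditioning on its random seed, we may assume that the algorithm is deterministic, so $x_t$ is $\mathcal F_t$-measurable. We show that low regret requires finding arms with a very small gradient, and that the observations are too weak for this.

#### Step 1: Uncertainty about the gradient

**Lemma 8.** *For every history, arm $x$, nonzero $h\in\mathcal H$ and integer $1\le\tau\le n$,*
$$\operatorname{Var}\big(\partial_1\mu_t(x)\mid\mathcal F_t\big)\ge\frac{(\partial_1h(x))^2}{5\|h\|^2/(\varepsilon\tau)+\sigma^{-2}\sum_{t-\tau\le i<t}h(x_i)^2}.$$
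*Here and below, sums over rounds include only $i\ge1$.*

*Proof.* Treat the pulls as fixed. For $i\le t$, let $b_i=\max\{0,1-(t-i)/\tau\}$. Put $c_1=b_1$ and $c_i=(b_i-\lambda b_{i-1})/\sqrt\varepsilon$ for $i\ge2$. At most $\tau$ of the differences $b_i-\lambda b_{i-1}$ are nonzero, and each lies in $[0,2/\tau]$. So
$$Q=\sum_ic_i^2\le1+\frac4{\varepsilon\tau}\le\frac5{\varepsilon\tau}.$$
Decompose $(g_1,\dots,g_t)$ along the direction $(c_1h,\dots,c_th)$. This gives $\mu_i=\mu_i^\perp+\xi b_ih$, where $\xi$ is Gaussian with precision $Q\|h\|^2$ and is independent of $(\mu_i^\perp)$.

Revealing $(\mu_i^\perp)$ can only reduce the posterior variance. Once it is revealed, the posterior precision of $\xi$ is $Q\|h\|^2+\sigma^{-2}\sum_{i<t}b_i^2h(x_i)^2$. Since $b_t=1$, the claim follows. ∎

#### Step 2: Good rounds

By Lemmas 1(c) and 2 and Gaussian concentration, with probability at least $1-Cn^{-3}$,
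$$\sup|\nabla g|\le L,\qquad|\nabla g(x)-\nabla g(y)|\le L^2v^{\beta-1}\quad\text{whenever }|x-y|\le v,\ \tfrac1n\le v\le1.\tag{9}$$

Let $\mathcal A_0=[1/4,3/4]^d$. Let $p_0$ be the probability that every arm outside $\mathcal A_0$ has gap at least 1. Then $p_0>0$. Indeed, adding a large multiple of $\kappa(x_0,\cdot)$, with $x_0$ the centre of $\mathcal A$, makes this event likely, and the shifted law is equivalent to the original one.

For $\theta\in[1/n,1/4]$, call round $t$ *good* if $x_t\in\mathcal A_0$, $\Delta_t(x_t)\le\theta^\beta$, and $\mu_t$ satisfies (9). By Markov's inequality,
$$\mathbb E\,\#\{\text{good rounds}\}\ge(p_0-Cn^{-3})T-\theta^{-\beta}\,\mathbb ER_T.$$
Consequently, for small $\varepsilon$,
$$\mathbb E\,\#\{\text{good rounds}\}\le CT/L\quad\Longrightarrow\quad\mathbb ER_T\ge p_0\theta^\beta T/2.\tag{10}$$

In a good round, moving a distance $\theta$ from $x_t$ along the gradient gains at least $\theta|\nabla\mu_t(x_t)|-L^2\theta^\beta$. The gain is at most $\theta^\beta$, so
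$$|\nabla\mu_t(x_t)|\le2L^2\theta^{\beta-1}.\tag{11}$$

#### Step 3: Order $\beta=2$

Let $\eta=\varepsilon^{1/3}$, $\tau=\lfloor\eta^{-2}\rfloor$ and $\theta=\sqrt\eta/L^6$. We may assume $\mathbb ER_T\le\eta T$, since otherwise the theorem holds. Call round $t$ *concentrated* if
$$\sum_{t-\tau\le i<t}|x_i-x_t|^2\le L^6\tau\eta.$$
This event is $\mathcal F_t$-measurable.

*Concentrated rounds are seldom good.* Let $h$ be the derivative of $\kappa(x,\cdot)$ in the first coordinate of $x$, evaluated at $x=x_t$ and divided by $\Lambda_{11}$. Then $\|h\|\le C$, $h(x_t)=0$, $\partial_1h(x_t)=1$ and $|h(y)|\le C|y-x_t|$.

In a concentrated round, Lemma 8 shows that $\partial_1\mu_t(x_t)$ has posterior variance at least $c\eta/L^6$. Its posterior is Gaussian, so (11) has conditional probability at most $CL^5\theta/\sqrt\eta=C/L$.

*Most rounds are concentrated.* Consider three conditions.

1. $|x-x_t^*|^2\le L\Delta_t(x)$ for all $x$.
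2. For $t-\tau\le i\le t$, the field $\mu_t-\lambda^{t-i}\mu_i$ is $L\sqrt\eta$-Lipschitz.
3. $\sum_{t-\tau\le i<t}\Delta_i(x_i)\le L\tau\eta$ and $\Delta_t(x_t)\le L\eta$.

The first fails with probability at most $C/L$, by Lemma 4. The second fails with probability at most $Cn^{-2}$, by (9) and $\varepsilon\tau\le\eta$. The third fails in at most $2T/L$ rounds in expectation, by Markov's inequality.

Suppose all three hold, and put $v_i=|x_i-x_t^*|$. Then
$$v_i^2/L\le\mu_t(x_t^*)-\mu_t(x_i)\le\Delta_i(x_i)+L\sqrt\eta\,v_i,$$
so $v_i^2\le2L\Delta_i(x_i)+L^4\eta$. Summing $|x_i-x_t|^2\le2v_i^2+2v_t^2$ gives at most $12L^4\tau\eta$, so the round is concentrated.

The expected number of good rounds is thus at most $CT/L$. By (10), $\mathbb ER_T\ge cT\varepsilon^{1/3}/L^{12}$.

#### Step 4: Order $1<\beta<2$

Let $q=\min\{d,2\}$, and define $\delta$ and $\theta$ by
$$\delta^{2\beta+q(\beta-1)}=\varepsilon/L^7,\qquad\theta^{\beta-1}=\delta^{\beta-1}/L^4.$$
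For small $\varepsilon$, both lie in $[1/n,1/4]$. Call round $t$ *fresh* if fewer than $\delta^{-2\beta}$ of the previous $n$ pulls lie in $B(x_t,2\delta)$. This event is $\mathcal F_t$-measurable.

*Fresh rounds are seldom good.* Take $\chi(y)=y_1\psi(y)$, with $\psi$ as in Lemma 7, and let $h=\delta^\beta\chi((\cdot-x_t)/\delta)$. Then $\|h\|\le C$ and $\partial_1h(x_t)=\delta^{\beta-1}$. In a fresh round, the sum of $h(x_i)^2$ over the previous $n$ pulls is at most 4.

Lemma 8 with $\tau=n$ gives posterior variance at least $c\delta^{2\beta-2}$. Hence (11) has conditional probability at most $C/L^2$.

*Other rounds use few locations.* Take a maximal $\delta$-separated net, and let $z_t$ be a net point nearest to $x_t$. Divide time into blocks of length $n$ and fix one block.

Call a net point $z$ *heavy* if $B(z,3\delta)$ receives at least $\delta^{-2\beta}$ pulls during this block and the preceding one. Each pull lies in at most $C$ such balls, so there are at most $Cn\delta^{2\beta}$ heavy points. If round $t$ is good and not fresh, then $z_t$ is heavy, and (9) and (11) give
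$$|\nabla\mu_t(z_t)|\le\zeta:=2L^2\delta^{\beta-1}.$$

*No location is useful for long.* For fixed $z$, the sequence $\nabla\mu_t(z)$ is a Markov chain. For $j\le n$, its $j$-step transition is Gaussian with covariance $(1-\lambda^{2j})\Lambda\succeq c\varepsilon jI$. From any state, it lands in the ball of radius $\zeta$ about the origin with probability at most $(C\zeta/\sqrt{\varepsilon j})^q$.

Starting from any visit to this ball, the expected number of visits in the rest of the block, including that one, is therefore at most
$$m:=1+C\zeta^q\varepsilon^{-1}\log n\le1+CL^5\delta^{q(\beta-1)}/\varepsilon.$$
By Markov's inequality and the strong Markov property, more than $k\lceil2m\rceil$ visits occur with probability at most $2^{-k}$. Take $k=\lfloor L\rfloor$ and a union bound over the at most $Cn^d$ net points. With probability at least $1-1/n$, every net point has at most $3Lm$ such visits in the block.

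This event covers all net points, so it applies however the algorithm chooses the heavy ones. On it, the number of rounds in the block that are good and not fresh is at most
$$Cn\delta^{2\beta}Lm\le Cn\big(L\delta^{2\beta}+1/L\big)\le Cn/L.$$
There are at most $2T/n$ blocks, so the expected number of good rounds is at most $CT/L$. By (10),
$$\mathbb ER_T\ge p_0\theta^\beta T/2\ge T\,\varepsilon^{\beta/(2\beta+q(\beta-1))}\big/L^C.$$
The exponent equals $\beta/(4\beta-2)$ for $d\ge2$ and $\beta/(3\beta-1)$ for $d=1$. ∎
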